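# On a Short Proof of the Corrected Kogut–Manzo Theorem on Quadratic Scalarization

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Kogut and Manzo that links a vector optimization problem to the minimization of a squared norm. As in their work, the objective mapping is epi-lower semicontinuous and locally bounded below on a weakly sequentially compact set. Its values lie in the dual of a separable Banach space, ordered by the dual $\Lambda$ of a cone with non-empty algebraic interior. The first assertion of the theorem needs a correction, because it can fail when the direction of scalarization belongs to $-\Lambda$. We prove it for all other directions, with efficient solutions in place of generalized ones, and we prove the second assertion as stated.

**Keywords:** vector optimization; efficient solutions; Pascoletti–Serafini scalarization; quadratic regularization

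**AMS Subject Classification:** 90C29; 90C48; 46B40

## 1. Introduction

The purpose of this paper is to simplify the proof of the main result of Kogut and Manzo [1, Theorem 6.1]. That result concerns the minimization of a mapping $f:X_{ad}\to Y$ with respect to a cone $\Lambda$ whose interior may be empty. It combines the scalarization of Pascoletti and Serafini [2],

$$\text{Minimize } \gamma \ \text{ subject to } \ x\in X_{ad},\quad \gamma\in\mathbb R,\quad f(x)\le_\Lambda \eta+\gamma\zeta, \tag{1}$$

with a device of Kosolap [3, 4] that turns the cost into a squared norm. Assertion (a) of the theorem says that, for a suitable value of a parameter $s$, a unique minimizer of the quadratic problem yields a generalized solution of the vector problem. Assertion (b) says that every efficient solution comes from a minimizer of some such quadratic problem.

As stated in [1], assertion (a) is false (Example 5.2). Its proof begins with the claim that the value of (1) is finite. For a feasible problem, this holds exactly when $\zeta\notin-\Lambda$. We add this condition to (a), and no other. It covers the customary choice $\zeta\in\Lambda\setminus\{0\}$.

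The only earlier proof known to us is the one in [1]. It studies minimizing sequences of (1), using arguments developed there for Kuratowski limits of level sets and a normality theorem for dual cones. It then fixes $s$ by an a priori bound and compares the two scalar problems in both directions.

We instead minimize one linear functional twice on the set $f(X_{ad})+\Lambda$, first along a line and then below the point so obtained. This gives an efficient minimizer of (1). We lift this single point to the quadratic problem and only then define $s$, after which optimality is a one-line inequality. Beyond elementary topology, the proof uses only the uniform boundedness principle and the Banach–Alaoglu theorem.

The ingredients have a history. Finding minimal points by minimizing a strictly positive functional on a compact section is classical, as is estimate (2) below (see [5]). Weidner [6, Proposition 1, Theorem 2 and Proposition 5] studies problems of type (1) on the set $f(X_{ad})+\Lambda$ and proves solvability under compactness hypotheses, with a corresponding restriction on the direction. The extraction of subsequences in Lemma 3.1 follows the pattern of [1, Theorem 3.5]. The choice of parameters in Proposition 4.1(ii) is the standard one for problem (1), and it is also used in [1]. None of these results is assumed below.

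## 2. Notation and Preliminaries

We work under the standing assumptions of [1, Section 5]. Thus $X$ is a reflexive Banach space with its weak topology $\sigma$, and $Y=V^*$ is the dual of a separable Banach space $V$, with the weak-$*$ topology $\tau$. All spaces are real. We are given a nontrivial pointed convex cone $K\subset V$ whose algebraic interior $\operatorname{cor}K$ is non-empty. The ordering cone is the $\tau$-closed cone

$$\Lambda=\{y\in Y:\ \langle y,v\rangle\ge0\ \ \forall\,v\in K\},$$

and $y\le_\Lambda y'$ means $y'-y\in\Lambda$.

Let $e\in\operatorname{cor}K$ and put $\varphi(y)=\langle y,e\rangle$. For each $v\in V$ there is $c_v>0$ with $c_ve\pm v\in K$. Hence

$$|\langle y,v\rangle|\le c_v\,\varphi(y)\qquad\forall\,y\in\Lambda. \tag{2}$$

In particular, $\varphi>0$ on $\Lambda\setminus\{0\}$.

Throughout, $X_{ad}\subset X$ is non-empty and sequentially $\sigma$-compact, and $f:X_{ad}\to Y$ has both properties in the following definition.

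**Definition 2.1:** The mapping $f$ is *locally bounded below* if for each $x\in X_{ad}$ there are $b\in Y$ and a $\sigma$-neighborhood $U$ of $x$ such that $b\le_\Lambda f$ on $U\cap X_{ad}$. It is *epi-lower semicontinuous* if each value $f(x)$ is the greatest lower bound of the set of $\tau$-limits of sequences $\{f(x_k)\}$ with $x_k\xrightarrow{\sigma}x$.

Of the second property we need only the consequence

$$x_k\xrightarrow{\sigma}x\ \text{ in } X_{ad},\quad f(x_k)\xrightarrow{\tau}u\quad\Longrightarrow\quad f(x)\le_\Lambda u. \tag{3}$$

An element $\xi$ of a set $A\subset Y$ is *minimal* in $A$ if $A\cap(\xi-\Lambda)=\{\xi\}$.

**Definition 2.2:** A point $x\in X_{ad}$ is an *efficient solution* if $f(x)$ is minimal in $\operatorname{cl}_\tau f(X_{ad})$. It is a *generalized solution* if there is a sequence $x_k\xrightarrow{\sigma}x$ in $X_{ad}$ such that $f(x_k)$ $\tau$-converges to a minimal element of $\operatorname{cl}_\tau f(X_{ad})$.

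The sets of these points are denoted by $\mathrm{Eff}_\tau(X_{ad};f;\Lambda)$ and $\mathrm{GenEff}_{\sigma,\tau}(X_{ad};f;\Lambda)$. Constant sequences show that the first is contained in the second.

## 3. The Upper Image of an Epi-lower Semicontinuous Mapping

The set $f(X_{ad})$ need not be closed or bounded. We therefore work with the upper image

$$S=f(X_{ad})+\Lambda .$$

**Lemma 3.1:** *Let $e\in\operatorname{cor}K$ and $\varphi=\langle\cdot,e\rangle$. Then $S$ is $\tau$-closed, and $\varphi$ attains its minimum on every non-empty $\tau$-closed subset of $S$.*

**Proof:** We show that $S_c=\{y\in S:\varphi(y)\le c\}$ is $\tau$-compact for every $c\in\mathbb R$. Let $\{y_k\}\subset S_c$, and choose $x_k\in X_{ad}$ with $f(x_k)\le_\Lambda y_k$. After passing to a subsequence, we have $x_k\xrightarrow{\sigma}x\in X_{ad}$ and, for some $b\in Y$,

$$b\le_\Lambda f(x_k)\le_\Lambda y_k\qquad\forall\,k.$$

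By (2), both $|\langle f(x_k)-b,v\rangle|$ and $|\langle y_k-b,v\rangle|$ are at most $c_v(c-\varphi(b))$. So $\{f(x_k)\}$ and $\{y_k\}$ are norm bounded, by the uniform boundedness principle.

Closed balls of $Y$ are $\tau$-compact, and they are $\tau$-metrizable because $V$ is separable. Along a further subsequence, therefore, $f(x_k)\xrightarrow{\tau}u$ and $y_k\xrightarrow{\tau}y$. Then $\varphi(y)\le c$, and $f(x)\le_\Lambda u\le_\Lambda y$ by (3) and the closedness of $\Lambda$. Hence $y\in S_c$.

Thus $S_c$ is sequentially $\tau$-compact. Since $\tau$-convergent sequences are bounded, $S_c$ is bounded. It is therefore $\tau$-metrizable, and so $\tau$-compact.

If $y\in\operatorname{cl}_\tau S$ and $c>\varphi(y)$, then $\{\varphi<c\}$ is a $\tau$-neighborhood of $y$, so $y\in\operatorname{cl}_\tau S_c=S_c$. Hence $S$ is closed. Finally, if $A\subset S$ is $\tau$-closed and $a\in A$, a minimizer of $\varphi$ on the compact set $A\cap S_{\varphi(a)}$ is a minimizer on $A$. $\square$

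## 4. On Efficient Minimizers of the Pascoletti–Serafini Problem

For $\eta,\zeta\in Y$, the admissible set of problem (1) is

$$\Omega_{\eta,\zeta}=\{(x,\gamma)\in X_{ad}\times\mathbb R:\ f(x)\le_\Lambda\eta+\gamma\zeta\}.$$

It is non-empty under the following condition from [1]:

$(A_1)$ $\ f(x)\le_\Lambda\eta+\zeta$ for some $x\in X_{ad}$.

**Proposition 4.1:**

*(i) If $\Omega_{\eta,\zeta}\ne\emptyset$ and $\zeta\notin-\Lambda$, then (1) has a minimizer $(x^*,\gamma^*)$ with $x^*\in\mathrm{Eff}_\tau(X_{ad};f;\Lambda)$.*

*(ii) If $x^0\in\mathrm{Eff}_\tau(X_{ad};f;\Lambda)$, then $(x^0,0)$ is a minimizer of (1) for $\eta=f(x^0)$ and a suitable $\zeta$.*

**Proof:** Part (i). Since $\zeta\notin-\Lambda$, there is $v\in K$ with $\langle\zeta,v\rangle>0$. Adding a large positive multiple of $v$ to a point of $\operatorname{cor}K$, we get $e\in\operatorname{cor}K$ such that $\varphi=\langle\cdot,e\rangle$ satisfies $\varphi(\zeta)>0$. We apply Lemma 3.1 twice.

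A number $\gamma$ occurs in an admissible pair if and only if $\eta+\gamma\zeta\in S$. Let $\eta+\gamma^*\zeta$ minimize $\varphi$ on the non-empty closed set $S\cap(\eta+\mathbb R\zeta)$. As $\varphi(\zeta)>0$, the number $\gamma^*$ is the optimal value of (1).

Next, let $\xi$ minimize $\varphi$ on the non-empty closed set $A=S\cap(\eta+\gamma^*\zeta-\Lambda)$. If $y\in S$ and $y\le_\Lambda\xi$, then $y\in A$, so $\varphi(\xi-y)\le0$ and $y=\xi$ by (2). Thus $\xi$ is minimal in $S$.

Choose $x^*\in X_{ad}$ with $f(x^*)\le_\Lambda\xi$. By minimality $f(x^*)=\xi$, and so $(x^*,\gamma^*)\in\Omega_{\eta,\zeta}$. The closed set $S$ contains $\operatorname{cl}_\tau f(X_{ad})$, so $x^*$ is efficient.

Part (ii). Take any $\zeta\in\Lambda\setminus\{0\}$. The pair $(x^0,0)$ is admissible. An admissible pair $(x,\gamma)$ with $\gamma<0$ would give $f(x)\le_\Lambda f(x^0)$ and $\varphi(f(x))<\varphi(f(x^0))$, which contradicts efficiency.

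Our assumptions do not formally exclude $\Lambda=\{0\}$. In that case $\dim Y\ge2$, since a nontrivial cone in a line is a ray and has a nonzero dual. Moreover, $f$ is locally constant, so $f(X_{ad})$ is finite by sequential compactness. It then suffices to choose $\zeta\neq0$ so that the line $\eta+\mathbb R\zeta$ meets $f(X_{ad})$ only at $\eta$. $\square$

**Remark 1:** If $\zeta\in-\Lambda$ and $(x,\gamma)\in\Omega_{\eta,\zeta}$, then $(x,\gamma')\in\Omega_{\eta,\zeta}$ for all $\gamma'\le\gamma$. So a feasible problem (1) has a finite value if and only if $\zeta\notin-\Lambda$. In particular, whenever (1) has a unique minimizer, part (i) applies and shows that its first component is efficient. This gives [1, Theorem 5.7(iii)] with no restriction on $\zeta$.

## 5. On the Quadratic Form of Problem (1)

Let $Z$ be a Banach space, and let $P_1:Z\to X$ and $P_2:Z\to\mathbb R$ satisfy the following hypothesis from [1]:

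$(B_1)$ For every $(x,\gamma)\in X\times\mathbb R$, the fiber $\{z\in Z: P_1(z)=x,\ P_2(z)=\gamma\}$ contains elements of arbitrarily large norm.

For $s>0$, consider the problem

$$\text{Minimize }\|z\|_Z^2\ \text{ subject to }\ (P_1(z),P_2(z))\in\Omega_{\eta,\zeta},\quad P_2(z)+s\le\|z\|_Z^2. \tag{4}$$

This is problem (30)–(31) of [1]. Hypothesis $(B_2)$ of that paper only names the mapping $z\mapsto\|z\|_Z^2$. We do not need the reflexivity of $Z$ or the continuity of $P_1$ and $P_2$, which are also assumed there.

**Theorem 5.1:** *Let $X$, $Y$, $K$ and $\Lambda$ be as in Section 2. Let $X_{ad}$ be non-empty and sequentially $\sigma$-compact, let $f:X_{ad}\to Y$ be locally bounded below and epi-lower semicontinuous, and let $(B_1)$ hold.*

*(a) Suppose that $\eta,\zeta\in Y$ satisfy $(A_1)$ and $\zeta\notin-\Lambda$. Then there are arbitrarily large $s>0$ for which (4) has a minimizer $z^*$ with $P_1(z^*)$ efficient. In particular, for such $s$, if $z^0$ is the unique minimizer of (4), then*

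$$P_1(z^0)\in\mathrm{Eff}_\tau(X_{ad};f;\Lambda)\subseteq\mathrm{GenEff}_{\sigma,\tau}(X_{ad};f;\Lambda).$$

*(b) For every $x^0\in\mathrm{Eff}_\tau(X_{ad};f;\Lambda)$ there are $\eta,\zeta\in Y$ and $s>0$ for which (4) has a minimizer $z^0$ with $P_1(z^0)=x^0$.*

**Proof:** Let $(x^*,\gamma^*)$ be a minimizer of (1). Take $z^*$ in the fiber over this pair and define

$$s=\|z^*\|_Z^2-\gamma^*.$$

By $(B_1)$, we can choose $z^*$ so that $s$ is positive and as large as we wish. The point $z^*$ is admissible for (4), and every admissible $z$ satisfies

$$\|z\|_Z^2\ \ge\ P_2(z)+s\ \ge\ \gamma^*+s\ =\ \|z^*\|_Z^2 .$$

So $z^*$ is a minimizer of (4) with $P_1(z^*)=x^*$. Applying this to the pairs in parts (i) and (ii) of Proposition 4.1 gives (a) and (b), respectively. $\square$

**Remark 1:** If the fibers are connected, for instance if $P_1$ and $P_2$ are linear, then the norm takes all sufficiently large values on each fiber. In that case every sufficiently large $s$ works in (a). Note also that uniqueness in (a) can be replaced by the weaker requirement that all minimizers have the same image under $P_1$.

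The two examples below are not part of the proof. The first shows that the condition $\zeta\notin-\Lambda$ cannot be omitted, even for the Euclidean choice of $Z$, $P_1$ and $P_2$ proposed in [1].

**Example 5.2** Let $X=V=Y=\mathbb R$, $K=\Lambda=\mathbb R_+$, $X_{ad}=[0,1]$ and $f(x)=-x$. The only generalized solution is $x=1$. Let $\eta=0$ and $\zeta=-1$, and let $Z=\mathbb R^3$ be Euclidean, with $P_1(z)=z_1$ and $P_2(z)=z_2$. All hypotheses of [1, Theorem 6.1] hold.

Given $s>0$, let $r>0$ solve $r^2+r=s$. Every $z$ admissible for (4) satisfies

$$s\le\|z\|^2-z_2\le\|z\|^2+\|z\|.$$

Hence $\|z\|\ge r$, and equality forces $z=(0,-r,0)$. This point is admissible, so it is the unique minimizer. For every $s>0$, its image under $P_1$ is $0$, which is not a generalized solution.

The statement of [1, Theorem 6.1] also asks that $K$ be reproducing, that is, $K-K=V$. This follows from the standing assumption $\operatorname{cor}K\neq\emptyset$. The second example shows that it cannot replace that assumption.

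**Example 5.3** Let $V=Y=\ell_2$, with unit vectors $u_k$, and let $K=\Lambda$ be the reproducing cone of non-negative sequences. Put

$$X_{ad}=\{0\}\cup\{1/k:k\ge2\}\subset\mathbb R,\qquad f(0)=u_1,\qquad f(1/k)=\sqrt k\,u_k .$$

Then $0\le_\Lambda f$. A convergent sequence in $X_{ad}$ with bounded images is eventually constant, so $f$ is epi-lower semicontinuous.

For any $v_1,\dots,v_m\in\ell_2$, the numbers $\sum_i\langle u_k,v_i\rangle^2$ are summable in $k$, so $\inf_{k\ge 2} k\sum_i\langle u_k,v_i\rangle^2=0$. Hence $0$ belongs to $\operatorname{cl}_\tau f(X_{ad})$ and is its only minimal element. Bounded subsets of $f(X_{ad})$ are finite, so no sequence in $f(X_{ad})$ $\tau$-converges to $0$. Thus there are no generalized solutions.

Take $\eta=\zeta=u_1$, so that $(A_1)$ holds and $\Omega_{\eta,\zeta}=\{0\}\times[0,\infty)$. On the Euclidean space $Z=\mathbb R^3$, define continuous mappings $P_1$ and $P_2$ by

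$$P_1(z)+\mathrm iP_2(z)=\big(|z_1|+\max\{-z_3,0\}+\mathrm iz_2\big)^2 .$$

For each fixed $z_3\ge0$ the right-hand side takes all complex values, so $(B_1)$ holds. Every admissible $z$ satisfies $\|z\|^2\ge s$, and equality forces $P_1(z)=P_2(z)=0$. So $(0,0,\sqrt s)$ is the unique minimizer of (4) for every $s>0$, and assertion (a) fails.

## References

[1] P.I. Kogut and R. Manzo, *On quadratic scalarization of vector optimization problems in Banach spaces*, Applicable Analysis. Statements and numbering refer to the version dated March 2013.

[2] A. Pascoletti and P. Serafini, *Scalarizing vector optimization problems*, Journal of Optimization Theory and Applications 42(4) (1984), pp. 499–524.

[3] A.I. Kosolap, *Solution of general problem of quadratic optimization*, in *Proceedings of the Toulouse Global Optimization Workshop*, Toulouse, 2010, pp. 71–74.

[4] A. Kosolap, *A new method for global optimization*, ESAIM: Proceedings and Surveys 71 (2021), pp. 121–130.

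[5] J. Jahn, *Vector Optimization. Theory, Applications, and Extensions*, Springer-Verlag, Berlin, 2004.

[6] P. Weidner, *Minimizers of Gerstewitz functionals*, Research Report, 2017, arXiv:1704.08632.
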